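# Almost Lossless Analog Compression: A Short Proof of the Wu–Verdú Coding Theorems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu and Verdú related Rényi information dimension to the minimum rate at which a memoryless real source can be compressed with a linear encoder or a Lipschitz decoder. We give a short, self-contained proof of their coding theorems for these two constraints. One negative moment of a Gaussian vector yields linear achievability, including Hölder decoding. Chebyshev's inequality yields the strong converse for Lipschitz decoding, and an explicit encoder replaces the use of finitary codes. For memoryless sources with finite upper information dimension, the proof also shows that linear encoders achieve every rate above the lower information dimension, at any positive error probability.**

***Index Terms*—Analog compression, information dimension, Lipschitz decoding, Minkowski dimension, random projections.**

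## I. Introduction

### A. The Coding Theorems of Wu and Verdú

Without regularity constraints, one real number can carry a whole real vector. Motivated by compressed sensing, Wu and Verdú [1] asked how many real numbers per source symbol are needed if the encoder must be linear, or if the decoder must be Lipschitz. Denote the two minimum rates at block error probability $\epsilon$ by $\mathsf R^*(\epsilon)$ and $\mathsf R(\epsilon)$. Their main result is a group of theorems [1, Ths. 5–7, 9–11] that compare these rates with Rényi's information dimension [2]. For memoryless sources with finite upper information dimension and $0<\epsilon<1$, it says the following.

- Lipschitz decoding requires a rate at least the upper information dimension. This is tight for discrete-continuous mixtures and for sources with i.i.d. digits.
- Almost every linear encoder works, with a Hölder decoder, at rates above the limit of the dimensions of order $\alpha\uparrow1$.
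- With linear encoding, the minimum rate equals the information dimension for mixtures. It is at most the information dimension for self-similar sources satisfying the open set condition.

These results rest on the inequalities $\mathsf R^*\le\mathsf R_{\mathsf B}\le\mathsf R$ for arbitrary sources [1, Th. 18 and (75)], where $\mathsf R_{\mathsf B}$ is a rate defined through Minkowski dimension. We prove all of these statements, using only textbook probability and measure theory.

### B. Earlier Proofs

*Linear encoding.* The proof in [1] covers the source set at every dyadic scale and applies the Borel–Cantelli lemma on a Grassmannian. Stotz, Riegler, and Bölcskei [3] simplified the part on Borel decoders, using a small-ball estimate, a covering, and union bounds. Hölder decoders are obtained in [4] from a separate, regularized version of their key estimate. The dimension hypothesis for injectivity was weakened in [5] and [6], and Barański, Gutman, and Śpiewak [7] obtained pointwise Hölder inverses.

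*Converse for Lipschitz decoding.* The proof in [1] uses source coding error exponents, a uniform lower bound on them, and a reduction to bounded sources. The later nonasymptotic converse [8, Th. 5] loses an additive $\epsilon$ in the rate.

*Achievability for Lipschitz decoding.* For i.i.d. digits, [1] invokes del Junco's finitary coding theorem and, at zero error, a rectifiability theorem of Martin and Mattila. Both could now be replaced by a theorem of Balka and Keleti [9, Th. 1.5]. It implies that a compact set of upper Minkowski dimension below $k$ is a Lipschitz image of a subset of $[0,1]^k$.

### C. The Present Proof and Its Sources

The argument has three ingredients.

- **One integral (Lemma 4).** A single inequality gives almost sure injectivity, the Hölder exponent, and the bound by the lower information dimension. The random matrix enters through one expectation, with no union bound over balls or scales. Negative moments of projections go back to Kaufman [10], and Gutman and Śpiewak [11] use energy integrals to prove converses in compressed sensing. Extracting a modulus of continuity from an integral of difference quotients is in the spirit of [12]. The auxiliary measure that we integrate against is standard [13].
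- **One variance bound (Lemma 1).** After conditioning on the integer part, the normalized information in a quantized symbol has variance below $9$, for every distribution and every resolution. The usual information-spectrum argument [14] then gives the strong converse.
- **One explicit encoder (Lemma 5).** This is essentially a special case of the Balka–Keleti theorem, and we follow their plan of ordering a tree and passing through the real line. Two explicit series replace their variation functional, compactness argument, and results on ultrametric spaces.

The contribution is the simplification, in particular the use of Lemma 4 for achievability. We have not seen the bound $\mathsf R^*(\epsilon)\le\underline d(X)$ of Theorem 2 stated before, although it could also be deduced from Lemma 1 and [6].

### D. Organization of the Paper

Sections II and III fix notation and prove two facts about information dimension. Section IV states two theorems and derives the coding theorems of [1] from them. Sections V–VII prove the two theorems. The Appendix, which is not used elsewhere, recovers two further results of [1].

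## II. Notations

- $\|\cdot\|$ is the $\ell_\infty$ norm or the induced operator norm, and $B(x,r)$ is the closed ball. The choice of norm affects none of the rates. Logarithms are binary.
- For $q\in\mathbb N$, let $\langle x\rangle_q=\lfloor qx\rfloor/q$, applied componentwise to vectors and elementwise to sets. Its level sets are called *$q$-cells*. We write $[\cdot]_m=\langle\cdot\rangle_{2^m}$.
- A map $g$ is *$\beta$-Hölder* if $\|g(u)-g(v)\|\le L\|u-v\|^\beta$ for some $L$ and all $u,v$. It is *Lipschitz* if this holds with $\beta=1$.

For nonempty bounded $S\subset\mathbb R^n$, let $N_S(r)$ be the least number of balls of radius $r$ that cover $S$. The *upper Minkowski dimension* is

$$\overline{\dim}_{\rm B}S=\limsup_{r\downarrow0}\frac{\log N_S(r)}{\log(1/r)}.\tag{1}$$

Taking the closure does not change it, so we work with compact sets. A ball of radius $1/q$ meets at most $3^n$ $q$-cells. Hence, if $\overline{\dim}_{\rm B}S<s$, then $q^{-s}|\langle S\rangle_q|=O(q^{-\eta})$ for some $\eta>0$. In particular,

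$$\lim_{q\to\infty}q^{-s}|\langle S\rangle_q|=0,\qquad K\triangleq\sum_{m\ge0}2^{-ms}|[S]_m|<\infty.\tag{2}$$

## III. Rényi Information Dimension

### A. Definitions

Let $X$ be a real random variable with distribution $\mu$.

*Definition 1 (Information Dimensions):* The lower and upper information dimensions of $X$ are

$$\underline d(X)=\liminf_{q\to\infty}\frac{H(\langle X\rangle_q)}{\log q},\qquad\bar d(X)=\limsup_{q\to\infty}\frac{H(\langle X\rangle_q)}{\log q}.\tag{3}$$

We write $d(X)$ when they agree. With the Rényi entropy $H_\alpha(Y)=\frac1{1-\alpha}\log\sum_y\mathbb P\{Y=y\}^\alpha$, put

$$\hat d(X)=\lim_{\alpha\uparrow1}\limsup_{q\to\infty}\frac{H_\alpha(\langle X\rangle_q)}{\log q}.\tag{4}$$

Since $H(\lfloor X\rfloor)\le H(\langle X\rangle_q)\le H(\lfloor X\rfloor)+\log q$, the conditions $\bar d(X)<\infty$ and $H(\lfloor X\rfloor)<\infty$ are equivalent.

*Definition 2 (Upper Local Dimension):* Let

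$$D(x)=\limsup_{r\downarrow0}\frac{\log\mu(B(x,r))}{\log r}\in[0,\infty].\tag{5}$$

Because $\mu(B(x,r))$ is monotone in $r$, this may be computed along $r=M^{-m}$ for any fixed $M\ge2$. In particular, $D$ is Borel.

### B. Properties

Let $p_q(x)$ be the $\mu$-measure of the $q$-cell containing $x\in\mathbb R$. For $q\ge2$, define

$$\ell_q(x)=\frac1{\log q}\log\frac{p_1(x)}{p_q(x)}\ge0,\qquad I_q(x_1,\dots,x_n)=\frac1n\sum_{i=1}^n\ell_q(x_i),\tag{6}$$

with $\ell_q=\infty$ on cells of measure zero. Let $X^n$ consist of $n$ independent copies of $X$. If $x\in\mathbb R^n$ and $I_q(x)<\infty$, then

$$\mathbb P\{\langle X^n\rangle_q=\langle x\rangle_q\}=c(x)\,q^{-nI_q(x)},\qquad c(x)\triangleq\prod_{i=1}^np_1(x_i)\in(0,1].\tag{7}$$

The mean of $\ell_q(X)$ is $e_q=H(\langle X\rangle_q\mid\lfloor X\rfloor)/\log q$. Thus, when $\bar d(X)<\infty$, we have $\liminf e_q=\underline d(X)$ and $\limsup e_q=\bar d(X)$.

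*Lemma 1:* For all $q\ge2$, $n\ge1$, and $\delta>0$,

$$\mathbb P\{|I_q(X^n)-e_q|\ge\delta\}\le\frac9{n\delta^2}.\tag{8}$$

*Proof:* Each $1$-cell consists of $q$ $q$-cells. A $q$-cell on which $\ell_q>1+u$ carries at most a fraction $q^{-1-u}$ of the mass of its $1$-cell. Therefore

$$\mathbb P\{\ell_q(X)>1+u\}\le q^{-u},\qquad u\ge0.\tag{9}$$

It follows that $\mathbb E[\ell_q(X)^2]\le1+\int_0^\infty2(1+u)2^{-u}\,du<9$. Apply Chebyshev's inequality. □

*Lemma 2:* Almost surely, $D(X)\le\min\{1,\hat d(X)\}$.

*Proof:* Since $\mu(B(x,1/q))\ge p_q(x)$, the bound $D(X)\le1$ follows from (9) and the Borel–Cantelli lemma along $q=2^m$. Next let $a>\hat d(X)$, and choose $\alpha\in(0,1)$ such that the upper limit in (4) is below $a$. Markov's inequality for $p_q(X)^{\alpha-1}$ gives

$$\mathbb P\{p_q(X)<q^{-a}\}\le2^{(1-\alpha)(H_\alpha(\langle X\rangle_q)-a\log q)}.$$

This is also summable along $q=2^m$, so $D(X)\le a$ almost surely. □

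## IV. Definitions and Main Results

### A. Compression Rates

The following definitions are those of [1]. A source is a real random process $\{X_i\}$, and $X^n=(X_1,\dots,X_n)$. The error probability of an encoder $f$ and a decoder $g$ is $\mathbb P\{g(f(X^n))\ne X^n\}$.

*Definition 3 (Minimum Rates):* A rate $R>0$ is $\epsilon$-achievable if, for all large $n$, some pair $(f,g)$ with $k=\lfloor Rn\rfloor$ code symbols has error probability at most $\epsilon$. The infimum of such rates is denoted by

- $\mathsf R^*(\epsilon)$ when $f:\mathbb R^n\to\mathbb R^k$ is linear and $g:\mathbb R^k\to\mathbb R^n$ is Borel;
- $\mathsf R(\epsilon)$ when $f:\mathbb R^n\to[0,1]^k$ is Borel and $g:[0,1]^k\to\mathbb R^n$ is Lipschitz.

*Definition 4 (Minkowski-Dimension Rate):* With $\inf\emptyset=\infty$, let

$$\mathsf R_{\mathsf B}(\epsilon)=\limsup_{n\to\infty}\frac1n\inf\left\{\overline{\dim}_{\rm B}S:\ S\subset\mathbb R^n\text{ compact},\ \mathbb P\{X^n\in S\}\ge1-\epsilon\right\}.\tag{10}$$

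### B. Coding Theorems

*Theorem 1 (General Sources):* For every source and every $0\le\epsilon<1$,

$$\mathsf R^*(\epsilon)\le\mathsf R_{\mathsf B}(\epsilon)=\mathsf R(\epsilon).\tag{11}$$

Moreover, let $R>\mathsf R_{\mathsf B}(\epsilon)$ and $0<\beta<1-\mathsf R_{\mathsf B}(\epsilon)/R$. For all large $n$, Lebesgue-a.e. $\lfloor Rn\rfloor\times n$ matrix has

1. a Borel decoder with error probability at most $\epsilon$;
2. for each $\epsilon'>\epsilon$, a $\beta$-Hölder decoder with error probability at most $\epsilon'$.

*Proof:* See Section VI-B for linear encoding and Section VII for the equality. □

*Theorem 2 (Memoryless Sources):* Let the source be i.i.d. with distribution $\mu$, let $\rho$ be the mass of the absolutely continuous part of $\mu$, and let $0<\epsilon<1$. Then

$$\rho\le\mathsf R^*(\epsilon),\qquad\mathsf R_{\mathsf B}(\epsilon)\le\mathbb E[D(X)].\tag{12}$$

If $\bar d(X)<\infty$, then also

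$$\mathsf R^*(\epsilon)\le\underline d(X)\le\bar d(X)\le\mathsf R_{\mathsf B}(\epsilon),\tag{13}$$

and each rate above $\underline d(X)$ is $\epsilon$-achievable with Lebesgue-a.e. matrix for all large $n$.

*Proof:* See Section V for the bounds on $\mathsf R_{\mathsf B}$ and Section VI-B for those on $\mathsf R^*$. □

### C. The Theorems of Wu and Verdú

*Corollary 1:* Let the source be i.i.d. and let $0<\epsilon<1$.

1. *[1, Th. 5].* $\mathsf R^*(\epsilon)\le\hat d(X)$. If $R>\hat d(X)$ and $0<\beta<1-\hat d(X)/R$, then for large $n$ a.e. $\lfloor Rn\rfloor\times n$ matrix has a $\beta$-Hölder decoder with error probability at most $\epsilon$.
2. *[1, Th. 7].* $\mathsf R^*(\epsilon)\le\underline d(X)$ for every bounded $X$, in particular for every self-similar distribution.
3. *[1, Th. 9].* If $\bar d(X)<\infty$, then $\mathsf R(\epsilon)\ge\bar d(X)$.
4. *[1, Ths. 6 and 10].* Let $\mu=(1-\rho)\mu_{\rm d}+\rho\mu_{\rm c}$, with $\mu_{\rm d}$ discrete and $\mu_{\rm c}$ absolutely continuous. Then $\mathsf R^*(\epsilon)=\mathsf R(\epsilon)=\rho$. If $H(\lfloor X\rfloor)<\infty$, this value is $d(X)$.
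5. *[1, Th. 11].* Let $X=\sum_{j\ge1}W_jM^{-j}$, where $M\ge2$ and the digits $W_j\in\{0,\dots,M-1\}$ are i.i.d. with distribution $P$. Then $\mathsf R(\epsilon)=d(X)=H(P)/\log M$. If $P$ is uniform on its support, this also holds for $\epsilon=0$.

The entropy condition in item 4 is implicit in [1], since $d(X)=\infty$ without it. In item 5 the source is normalized to $[0,1]$, as it is in the proof in [1].

*Proof:* Lemma 2 and (12) give $\mathsf R_{\mathsf B}(\epsilon/2)\le\hat d(X)$. Item 1 follows from Theorem 1 with $(\epsilon/2,\epsilon)$ in place of $(\epsilon,\epsilon')$. Items 2 and 3 are contained in (11) and (13).

For item 4, $D$ vanishes at atoms and $D(X)\le1$ almost surely, so $\mathbb E[D(X)]\le\rho$. Hence all terms in (11) and (12) equal $\rho$. When $H(\lfloor X\rfloor)<\infty$, so do all terms in (13).

For item 5, put $h=H(P)/\log M$. The first $m$ digits confine $X$ to a closed $M$-adic interval of length $M^{-m}$. Thus

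$$\mu(B(X,M^{-m}))\ge\prod_{j\le m}P(W_j),\tag{14}$$

and the strong law of large numbers gives $D(X)\le h$ almost surely. If $M^m\le q<M^{m+1}$, a $q$-cell meets at most three of these intervals, so

$$H(W_1,\dots,W_m)\le H(\langle X\rangle_q)+\log3.\tag{15}$$

Therefore $h\le\underline d(X)\le\bar d(X)\le\mathsf R(\epsilon)\le\mathbb E[D(X)]\le h$.

Finally, let $P$ be uniform on $b$ digits. For every $m$, the support of $X^n$ is covered by $b^{mn}$ closed cubes of side $M^{-m}$. Hence $h=\mathsf R(\epsilon)\le\mathsf R(0)=\mathsf R_{\mathsf B}(0)\le\log b/\log M=h$. □

## V. Lossless Minkowski-Dimension Compression

This section proves the two bounds on $\mathsf R_{\mathsf B}$ in Theorem 2.

### A. Converse

Let $0<a<\bar d(X)<\infty$ and $\delta=(\bar d(X)-a)/2$. Let $S\subset\mathbb R^n$ be compact with $\overline{\dim}_{\rm B}S<na$. By (7), a $q$-cell on which $I_q\ge a$ has probability at most $q^{-na}$. Hence

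$$\mathbb P\{X^n\in S\}\le\mathbb P\{I_q(X^n)<a\}+q^{-na}|\langle S\rangle_q|.\tag{16}$$

Let $q\to\infty$ through values with $e_q\ge a+\delta$. Lemma 1 and (2) give $\mathbb P\{X^n\in S\}\le9/(n\delta^2)$, which is below $1-\epsilon$ for large $n$. Thus $\mathsf R_{\mathsf B}(\epsilon)\ge a$, and so $\mathsf R_{\mathsf B}(\epsilon)\ge\bar d(X)$. □

### B. Achievability

We use the standard packing argument, which [1, Th. 16] applies to self-similar sources. Let $a>\mathbb E[D(X)]$, and for $L\in\mathbb N$ put

$$S_L=\{x\in B(0,L):\ \mu^n(B(x,r))\ge r^{na}\text{ for all }0<r\le1/L\}.\tag{17}$$

These sets increase with $L$. They are compact because $x\mapsto\mu^n(B(x,r))$ is upper semicontinuous.

Since $\mu^n(B(x,r))=\prod_i\mu(B(x_i,r))$, their union contains every $x$ with $\sum_iD(x_i)<na$. By the weak law of large numbers, the union has probability above $1-\epsilon$ for large $n$. So does some $S_L$.

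For $r\le1/L$, take a maximal family of disjoint balls of radius $r$ centered in $S_L$. It has at most $r^{-na}$ members, and the concentric balls of radius $2r$ cover $S_L$. Thus $\overline{\dim}_{\rm B}S_L\le na$, and $\mathsf R_{\mathsf B}(\epsilon)\le a$. □

## VI. Lossless Linear Compression

### A. Auxiliary Results

In this subsection $X^n$ is an arbitrary random vector. The first lemma is standard, and its second part is McShane's extension formula [15].

*Lemma 3:* Let $G\subset\mathbb R^n$ be a nonempty Borel set and let $f:\mathbb R^n\to\mathbb R^k$.

1. If $f$ is continuous and is injective on $G$, some Borel decoder has error probability at most $\mathbb P\{X^n\notin G\}$.
2. If $0<\beta\le1$ and $\|x-y\|\le L\|f(x)-f(y)\|^\beta$ for all $x,y\in G$, some $\beta$-Hölder map $g:\mathbb R^k\to\mathbb R^n$ satisfies $g(f(x))=x$ on $G$.

*Proof:* 1) Choose increasing compact sets $Q_j\subset G$ whose probabilities tend to that of $G$. The inverse of $f|_G$ is continuous on each compact set $f(Q_j)$, hence Borel on their union. Extend it by zero.

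2) Put $g_i(u)=\inf_{y\in G}\{y_i+L\|u-f(y)\|^\beta\}$. The hypothesis gives $g_i(f(x))=x_i$ for $x\in G$. An infimum of $\beta$-Hölder functions with a common constant is $\beta$-Hölder if it is finite at one point. □

*Lemma 4:* Let $\nu$ be a finite Borel measure on $\mathbb R^n$, and let $0<t<k$. For Lebesgue-a.e. $\mathbf A\in\mathbb R^{k\times n}$ there is a Borel function $C:\mathbb R^n\to[0,\infty]$, with $C(X^n)<\infty$ almost surely, such that

$$\|x-y\|^t\,\nu(B(y,r))\le C(x)\,r^t\tag{18}$$

for all $x,y\in\mathbb R^n$ and $r>0$ with $\|\mathbf Ax-\mathbf Ay\|\le r$.

*Proof:* Let $\kappa(w)=\|w\|/\|\mathbf Aw\|\in[0,\infty]$, with $\kappa(0)=0$, and define

$$C(x)=(1+\|\mathbf A\|)^t\int(1+\kappa(x-z))^t\,\nu(dz).\tag{19}$$

If $z\in B(y,r)$, then $\|\mathbf A(x-z)\|\le(1+\|\mathbf A\|)r$, and so

$$\|x-y\|\le r+\|x-z\|\le(1+\|\mathbf A\|)(1+\kappa(x-z))\,r.$$

Raising to the power $t$ and integrating over $z\in B(y,r)$ gives (18).

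Now let $\mathbf A$ have i.i.d. standard Gaussian entries, independent of $X^n$. For fixed $w$, the vector $\mathbf Aw$ is distributed as $\|w\|_2Z$, with $Z$ standard Gaussian in $\mathbb R^k$. Since $\|w\|\le\|w\|_2$, $\mathbb P\{\|Z\|\le v\}\le v^k$, and $t<k$,

$$\mathbb E[(1+\kappa(w))^t]\le\mathbb E[(1+1/\|Z\|)^t]<\infty.$$

By Tonelli's theorem, the integral in (19) at $x=X^n$ has finite expectation. Hence, for a.e. $\mathbf A$, it is almost surely finite. Gaussian measure and Lebesgue measure have the same null sets. □

### B. Proofs

*Proof of the linear part of Theorem 1:* Choose $a$ with $\mathsf R_{\mathsf B}(\epsilon)<a<(1-\beta)R$. Put $s=na$, $t=s/(1-\beta)$, and $k=\lfloor Rn\rfloor$. For large $n$ we have $t<k$, and there is a compact $S$ with $\overline{\dim}_{\rm B}S<s$ and $\mathbb P\{X^n\in S\}\ge1-\epsilon$. The measure

$$\nu=\sum_{m\ge0}2^{-ms}\sum_{z\in[S]_m}\delta_z$$

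is finite by (2). If $y\in S$ and $0<r\le1$, choose $m$ with $r/2<2^{-m}\le r$. Then $[y]_m\in B(y,r)$, so $\nu(B(y,r))\ge(r/2)^s$.

Fix $\mathbf A$ and $C$ as in Lemma 4, and let $G_L=\{x\in S:C(x)\le L\}$. For $x,y\in G_L$,

$$\|x-y\|\le\max\{(2^sL)^{1/t},\operatorname{diam}S\}\,\|\mathbf Ax-\mathbf Ay\|^\beta.\tag{20}$$

This is immediate if $\|\mathbf Ax-\mathbf Ay\|\ge1$. Otherwise it follows from (18) on letting $r\downarrow\|\mathbf Ax-\mathbf Ay\|$, because $1-s/t=\beta$.

As $L\to\infty$, the sets $G_L$ increase to a set $G$ of probability at least $1-\epsilon$, and (20) shows that $\mathbf A$ is injective on $G$. The first part of Lemma 3, applied to $G$, gives the Borel decoder. The second part, applied to a nonempty $G_L$ of probability at least $1-\epsilon'$, gives the Hölder decoder. □

*Proof of $\mathsf R^*(\epsilon)\le\underline d(X)$ in Theorem 2:* Let $\underline d(X)<a<R$ and $\delta=(a-\underline d(X))/2$. Put

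$$S=\{y\in\mathbb R^n:\ I_q(y)\le a\text{ for infinitely many }q\}.$$

Since $e_q\le a-\delta$ for infinitely many $q$, Lemma 1 gives, for large $n$,

$$\mathbb P\{X^n\in S\}\ge\limsup_{q\to\infty}\mathbb P\{I_q(X^n)\le a\}\ge1-\frac9{n\delta^2}\ge1-\epsilon.$$

For large $n$ we may also choose $t$ with $na<t<k=\lfloor Rn\rfloor$. Apply Lemma 4 with $\nu=\mu^n$, and let $G=S\cap\{C<\infty\}$.

Suppose that $x,y\in G$ and $\mathbf Ax=\mathbf Ay$. The ball $B(y,1/q)$ contains the $q$-cell of $y$. Hence (7) and (18) give

$$\|x-y\|^t\le\frac{C(x)}{c(y)}\,q^{na-t}$$

for infinitely many $q$, which forces $x=y$. Thus $\mathbf A$ is injective on $G$, and Lemma 3 supplies the decoder. □

The converse conditions on the continuous coordinates as in [1], but needs only Fubini's theorem in place of the Steinhaus theorem. We claim no novelty for this step; see [4, Sec. VII] and [5] for related converses.

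*Proof of $\rho\le\mathsf R^*(\epsilon)$ in Theorem 2:* Assume $\rho>0$. Generate each $X_i$ by tossing an independent coin which, with probability $\rho$, selects the normalized absolutely continuous part of $\mu$. Let $T\subset\{1,\dots,n\}$ be the set of indices where this happens. Given $T$ and $X_{T^c}$, the vector $X_T$ has a density.

For a $k\times n$ matrix $\mathbf A$ and a Borel decoder $g$, let $G=\{x:g(\mathbf Ax)=x\}$. If $|T|>k$, some nonzero $v$ supported on $T$ satisfies $\mathbf Av=0$. Each line parallel to $v$ meets $G$ at most once. By Fubini's theorem, every section of $G$ obtained by fixing $x_{T^c}$ is Lebesgue null. Therefore

$$\mathbb P\{X^n\in G\}\le\mathbb P\{|T|\le k\}.$$

If $k=\lfloor Rn\rfloor$ with $R<\rho$, the right side tends to zero by the law of large numbers. □

## VII. Lossless Lipschitz Decompression

It remains to prove the equality in (11).

### A. Converse

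We argue as in [1]. Let $g:[0,1]^k\to\mathbb R^n$ be a decoder with Lipschitz constant at most $L>0$. The compact set $S=g([0,1]^k)$ contains every correctly decoded vector. Since $N_S(L/q)\le q^k$ for all $q$, we have $\overline{\dim}_{\rm B}S\le k$. Thus $\mathsf R_{\mathsf B}(\epsilon)\le\mathsf R(\epsilon)$. □

### B. Achievability

*Lemma 5 (cf. [9]):* Let $S\subset\mathbb R^n$ be nonempty and compact, with $\overline{\dim}_{\rm B}S<k$. There are a Borel map $f:S\to[0,1]^k$ and a constant $L$ such that $\|x-y\|\le L\|f(x)-f(y)\|$ for all $x,y\in S$.

*Proof:* Fix $s$ with $\overline{\dim}_{\rm B}S<s<k$, and let $K$ be as in (2). We map $S$ into an interval, and then the interval into the cube.

For $m=0,1,\dots$ in turn, number the $2^m$-cells that meet $S$ from $0$ to $|[S]_m|-1$, listing the subcells of an earlier cell before those of a later one. Let $\mathrm{rk}_m(x)$ be the number given to the cell containing $x$, and set

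$$F(x)=\frac1K\sum_{m\ge0}2^{-ms}\,\mathrm{rk}_m(x)\in[0,1).\tag{21}$$

Suppose that $x\ne y$ are first separated at level $m$. Then $\|x-y\|\le\Delta2^{-m}$, where $\Delta=\max\{2,\operatorname{diam}S\}$. Their numbers agree before level $m$, and differ in the same direction at all levels from $m$ on. Hence $|F(x)-F(y)|\ge2^{-ms}/K$, and

$$\|x-y\|\le\Delta K^{1/s}|F(x)-F(y)|^{1/s}.\tag{22}$$

Next, cut the binary expansion of $u\in[0,1)$ (the terminating one if there are two) into blocks $u_1,u_2,\ldots\in\{0,1\}^k$. With $\lambda=2^{-k/s}<1/2$, set

$$\gamma(u)=\sum_{j\ge1}\lambda^ju_j\in[0,1]^k.\tag{23}$$

If $u\ne v$ first differ in block $j$, then

$$|u-v|^{1/s}\le\lambda^{j-1},\qquad\|\gamma(u)-\gamma(v)\|\ge\lambda^j-\sum_{i>j}\lambda^i=\frac{1-2\lambda}{1-\lambda}\,\lambda^j.\tag{24}$$

By (22) and (24), the Borel map $f=\gamma\circ F$ has the required property. □

Now let $R>\mathsf R_{\mathsf B}(\epsilon)$. For large $n$, some compact $S$ of probability at least $1-\epsilon$ has $\overline{\dim}_{\rm B}S<\lfloor Rn\rfloor$. Encode with the map of Lemma 5, extended by zero outside $S$. Lemma 3 with $\beta=1$ gives a Lipschitz decoder that is correct on all of $S$. Hence $\mathsf R(\epsilon)\le\mathsf R_{\mathsf B}(\epsilon)$. This completes the proofs of Theorems 1 and 2. □

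## VIII. Concluding Remarks

For a memoryless source with $\bar d(X)<\infty$ and for $0<\epsilon<1$, the bounds form a single chain:

$$\rho\le\mathsf R^*(\epsilon)\le\underline d(X)\le\bar d(X)\le\mathsf R_{\mathsf B}(\epsilon)=\mathsf R(\epsilon)\le\mathbb E[D(X)]\le\hat d(X).$$

The proofs show why the two rates lie on opposite sides of the information dimension. Injectivity of a generic linear map needs the source to be compressible only at infinitely many resolutions. A Lipschitz decoder forces it to be compressible at every fine resolution.

As in [1], the Hölder and Lipschitz constants may depend on $n$. For mixtures whose discrete part has finite entropy, Lipschitz constants independent of $n$ are obtained in [8]. We have not treated continuous codes or $\Delta$-stable decoders [1, Ths. 8 and 12], which involve other regularity conditions.

## Appendix: Independent Digits and Self-Similar Sources

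The intermediate Theorems 14, 15, and 18 of [1] are contained in the results above. Theorems 16 and 17 follow by bounding $D(X)$. Let $0<\epsilon<1$.

*Independent digits.* In item 5 of Corollary 1, let the digits be independent with arbitrary distributions $P_j$. The variables $\log P_j(W_j)$ have variances bounded in terms of $M$ alone. Kolmogorov's strong law, (14) with $P_j$ in place of $P$, and (15) give, almost surely,

$$D(X)\le\limsup_{m\to\infty}\frac{H(W_1,\dots,W_m)}{m\log M}\le\bar d(X).$$

Hence $\mathsf R(\epsilon)=\mathsf R_{\mathsf B}(\epsilon)=\bar d(X)$, which contains [1, Th. 17].

*Self-similar sources.* Let $\phi_1,\dots,\phi_M$ be similarities of $\mathbb R$ with ratios $r_i\in(0,1)$. Assume the open set condition: the images under the $\phi_i$ of some nonempty bounded open set are disjoint subsets of that set. Let $\{W_j\}$ be a stationary ergodic process on $\{1,\dots,M\}$ with entropy rate $\bar H$, and put

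$$X=\lim_{m\to\infty}\phi_{W_1}\circ\cdots\circ\phi_{W_m}(0),\qquad\chi=\mathbb E[\log(1/r_{W_1})].$$

We use the known formula $d(X)=\bar H/\chi$ from [16], in the form quoted in [1, Th. 3].

Let $\Delta>0$ bound the diameter of the invariant set, and put $\sigma_m=\Delta r_{W_1}\cdots r_{W_m}$. Then $\mu(B(X,\sigma_m))$ is at least the probability of the observed word $W_1\cdots W_m$. The Shannon–McMillan–Breiman theorem says that this probability is $2^{-m\bar H+o(m)}$ almost surely, and the ergodic theorem gives $\sigma_m=2^{-m\chi+o(m)}$.

Since $\sigma_{m+1}/\sigma_m\ge\min_ir_i$, the upper limit in (5) may be computed along $\sigma_m$. Thus $D(X)\le\bar H/\chi$ almost surely, and $\mathsf R(\epsilon)=\mathsf R_{\mathsf B}(\epsilon)=d(X)$. This contains [1, Th. 16].
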